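# Finite-Sample Bounds on the Detection Probability of the Largest Eigenvalue Test Across the Phase Transition

Claude

*Autonomous unpublished manuscript*

***Abstract*—Eigenvalue-based detectors are designed with three different limit laws: Tracy–Widom for noise and weak signals, Gaussian for strong signals, and a transition law $F_\beta(s,w)$ near the limit of detection. We show that, after an explicit change of variables, the transition law bounds the exact finite-sample distribution from both sides. The setting is one signal of arbitrary strength in white noise, with real or complex Gaussian data and any threshold above the edge of the noise spectrum. The two bounds, and the edge, are computed with the numbers of sensors $p$ and samples $n$ shifted by at most four. They contain no unspecified constants or remainder terms, and both apply once $p\ge5$ and $n\ge4$. As $\min(n,p)\to\infty$ their gap vanishes uniformly in signal strength, threshold and aspect ratio. This gives guaranteed false alarm and detection probabilities for Roy's largest root test, and brackets the signal strength that the test requires.**

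***Index Terms*—Detection, number of signals, phase transition, random matrix theory, Roy's largest root, spiked covariance model.**

## I. Introduction

The number of signals impinging on an array is commonly estimated by comparing the eigenvalues of the sample covariance matrix, one at a time, with a threshold. Kritchman and Nadler [16] derived such a procedure from random matrix theory. They asked how strong a signal must be in order to be detected reliably with $p$ sensors and $n$ samples. Their answer combines a Tracy–Widom approximation for the noise with a Gaussian approximation for the signal eigenvalue.

The question concerns finite $p$ and $n$, whereas both approximations are limit theorems. Moreover, the Gaussian approximation fails near the limit of detection $\lambda=\sqrt{p/n}$, where the weakest detectable signals lie. A third law applies there [2], [7]. Finally, the error probabilities of interest are small, and convergence in distribution does not control their relative accuracy.

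Two questions follow. 1) Is there one formula for the detection probability that covers all signal strengths? 2) Can it be made into a guarantee for a given array and sample size?

We answer both for a single Gaussian signal and thresholds above the noise edge. We construct an explicit map from threshold and signal strength to a pair $(s,w)$, and prove that the exact miss probability lies between two values of the transition law $F_\beta(s,w)$. For signals above the limit of detection, the error of the formula is at most the effect of adding or removing four sensors and four samples. This remains true however small the miss probability is.

The proof compares two parabolic equations. One is satisfied by the finite-sample distribution and the other by its limit. The change of variables matches their potentials exactly. Convexity properties of this change of variables then show that a small shift of $n$ and $p$ absorbs every remaining term.

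Section II describes the model and earlier work. Section III presents the bounds and their consequences for detection. Section IV states the lemmas on which they rest, and Section V concludes. All proofs are in the Appendix.

## II. Signal Detection and Random Matrix Theory

*Notation:* We put $\beta=1$ for real data, $\beta=2$ for circular complex data, and $\kappa=2/\beta$. The standard normal distribution function is $\Phi$. Variables used as subscripts denote partial derivatives. Divided differences are written $f[a,b]$ and $f[a,b,c]$.

### A. Problem Formulation

We observe $n\ge1$ independent vectors of dimension $p\ge2$,
$$\mathbf y_i=\mathbf A\mathbf s_i+\sigma\mathbf n_i .$$
The $K$ signals $\mathbf s_i$ are zero-mean Gaussian, and $\mathbf n_i\sim\mathcal N(0,\mathbf I_p)$ is independent of them. The population covariance has eigenvalues $\sigma^2(1+\lambda_1)\ge\dots\ge\sigma^2(1+\lambda_K)>\sigma^2$, and its other eigenvalues equal $\sigma^2$. Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of $n^{-1}\sum_i\mathbf y_i\mathbf y_i^H$.

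For one signal of strength $\lambda\ge0$, define
$$G_{n,p}(x,\lambda)=\Pr\{n\ell_1\le\sigma^2x\}. \tag{1}$$
This is the miss probability of Roy's test with threshold $x$. The false alarm probability is $1-G_{n,p}(x,0)$.

### B. Mathematical Preliminaries: The Transition Law

We use the following results of Bloemendal and Virág [7]; see in particular their Theorem 1.7. Let $b$ be a standard Brownian motion. Let $E_0(w)$ be the infimum, over $\psi$ of unit norm in $L^2(0,\infty)$, of the stochastic Airy form
$$w\psi(0)^2+\int_0^\infty(\psi'^2+y\psi^2)\,dy+\sqrt{2\kappa}\int_0^\infty\psi^2\,db(y). \tag{2}$$
The transition law is $F(s,w)=F_\beta(s,w)=\Pr\{-E_0(w)\le s\}$. It equals the probability that the diffusion
$$dw=(s-w^2)\,ds+\sqrt{2\kappa}\,db, \tag{3}$$
started from $w$ at time $s$, never explodes to $-\infty$. It is a smooth solution of
$$\mathcal AF:=F_s+\kappa F_{ww}+(s-w^2)F_w=0, \tag{4}$$
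and is nondecreasing in both variables. Also $F(s,-\infty)=0$, and $F(s,+\infty)$ is the Tracy–Widom distribution.

Put $m=(n^{-1/2}+p^{-1/2})^{-2/3}$. The limit theorem of [7] states that $G_{n,p}(x,\lambda)\to F(s_0,w_0)$ when $m\to\infty$ and
$$\frac{m^2}{\sqrt{np}}\big(x-(\sqrt n+\sqrt p)^2\big)\to s_0,\qquad m\big(1-\lambda\sqrt{n/p}\big)\to w_0 . \tag{5}$$

### C. Previous Work

For pure noise, the Tracy–Widom limit is due to Johansson [13] and Johnstone [14]. Rates and expansions appear in [12], [18], [8]. Ledoux and Rider [17] proved finite-sample tail bounds of the correct order. Estimates with asymptotically optimal constants in the exponent are developed in [5], [4].

With a signal, the phase transition and its limit laws were found in [2], [3], [22], [7], [19]. Error exponents are given in [6]. Bykhovskaya, Gorin and Sodin [9] use the transition law for asymptotic inference that is uniform in signal strength. For finite samples there are perturbation bounds [21], approximations for small noise [15], [11], and exact representations whose complexity grows with the dimension [19]. We know of no published inequality that brackets (1) by its limit law throughout the transition.

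The form of our result is modeled on the inequalities of Alfers and Dinges [1] and of Zubkov and Serov [24]. These bracket classical distributions, such as the binomial, by $\Phi$ evaluated at a signed square root of the rate function with neighboring parameter values.

## III. Finite-Sample Bounds

### A. Motivation: A Cubic Normal Form

Write $q=\lambda/(1+\lambda)$. For real $N,P>0$ and $x>x_+(N,P):=(\sqrt N+\sqrt P)^2$, let
$$\Psi(q)=P\log q-N\log(1-q)-xq,\qquad 0<q<1 .$$
This function has a local maximum at a point $q_-$ and a local minimum at a point $q_+>q_-$. The corresponding strengths $\lambda_-<\sqrt{P/N}<\lambda_+$ are the roots of
$$x=(1+\lambda)(N+P/\lambda). \tag{6}$$
Equation (6) is the familiar formula for the location of a signal eigenvalue.

At the edge $x=x_+$ the two critical points merge. A signed square root is therefore inadequate, and we use the cubic transformation of Chester, Friedman and Ursell [10]. Define $s=s(x)>0$ and $w=w(x,\lambda)$ by
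$$\tfrac43s^{3/2}=\Psi(q_-)-\Psi(q_+),\qquad sw-\tfrac13w^3=\Psi(q)-\tfrac12\big(\Psi(q_-)+\Psi(q_+)\big). \tag{7}$$
The root $w$ is chosen to decrease from $+\infty$ to $-\infty$ as $\lambda$ increases from $0$ to $\infty$. Thus $w=\sqrt s$ at $\lambda_-$ and $w=-\sqrt s$ at $\lambda_+$. Both critical points are nondegenerate and their critical values match those of the cubic. Hence $w$ is analytic in $(x,q)$, with $w_q<0$.

Let $\bar w=w$ for $\lambda\ge\lambda_-$. For $0\le\lambda<\lambda_-$, let $\bar w$ follow the tangent line of $\lambda\mapsto w$ at $\lambda_-$. Define
$$H_{N,P}(x,\lambda)=F_\beta(s,w),\qquad \bar H_{N,P}(x,\lambda)=F_\beta(s,\bar w).$$
The two functions coincide for $\lambda\ge\lambda_-$, and in particular for all $\lambda\ge\sqrt{P/N}$.

### B. Main Results

*Theorem 1:* Let $\beta\in\{1,2\}$, $n\ge1$, $p\ge2$ and $\lambda\ge0$.

(a) Suppose that $N=n+1-2\kappa$ and $P=p-2\kappa$ are positive. Then for every $x>x_+(N,P)$,
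$$G_{n,p}(x,\lambda)\le H_{N,P}(x,\lambda).$$

(b) Let $N=n+\kappa+2$ and $P=p+1$. Then for every $x>x_+(N,P)$,
$$G_{n,p}(x,\lambda)\ge\bar H_{N,P}(x,\lambda).$$

Where both parts apply, they read
$$\begin{aligned}\bar H_{n+3,\,p+1}&\le G_{n,p}\le H_{n-1,\,p-2}&&\text{(complex data)},\\ \bar H_{n+4,\,p+1}&\le G_{n,p}\le H_{n-3,\,p-4}&&\text{(real data)}.\end{aligned} \tag{8}$$

The theorem can also be read as an error bound for the formula $H_{n,p}$. If $n>\kappa+2$, $p\ge3$, $x>x_+(n,p)$ and $\lambda\ge\sqrt{p/n}$, then
$$G_{n+2\kappa-1,\;p+2\kappa}(x,\lambda)\le H_{n,p}(x,\lambda)\le G_{n-\kappa-2,\;p-1}(x,\lambda).$$
The formula thus lies between the exact miss probabilities of two neighboring arrays.

*Theorem 2:* As $\min(n,p)\to\infty$, the difference between the two bounds in (8) tends to zero uniformly over $\lambda\ge0$ and $x>x_+(n+\kappa+2,p+1)$. So does $|G_{n,p}-H_{n,p}|$. No assumption on $p/n$ is needed.

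Above the edge, the Tracy–Widom, transition and Gaussian approximations are therefore all limits of one pair of inequalities.

### C. Detection of the Number of Signals

Theorem 1 brackets the signal strength needed for a miss probability $\gamma$ at threshold $x$. A strength $\lambda$ suffices if the upper bound in (8) is at most $\gamma$. It does not suffice if the lower bound exceeds $\gamma$. Both conditions involve only (7) and the fixed function $F_\beta$. There is also a bound in terms of the normal distribution alone.

*Corollary 1:* Under the assumptions of Theorem 1(a), if $w<0$ then
$$G_{n,p}(x,\lambda)\le\Phi\!\left(\frac{s-w^2+1/(2|w|)}{\sqrt{2\kappa|w|}}\right).$$

Next consider the sequential procedure of [16], with $\sigma^2$ known. Fix $\alpha\in(0,1)$. For $0\le k\le k_{\max}=\min(n-1,p-2)$, choose $x_k>x_+(n+\kappa+2,p-k+1)$ such that
$$\bar H_{n+\kappa+2,\;p-k+1}(x_k,0)\ge1-\alpha .$$
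Let $\hat K$ be the first $k$ with $n\ell_{k+1}\le\sigma^2x_k$, or $k_{\max}+1$ if there is none.

*Corollary 2:* Let $K\le k_{\max}$. For all signal strengths, $\Pr\{\hat K>K\}\le\alpha$. Moreover,
$$\Pr\{\hat K<K\}=G_{n-K+1,\;p-K+1}(x_{K-1},\lambda_K)$$
holds exactly for $K=1$. For $K>1$ it holds in the limit $\lambda_{K-1}\to\infty$ with $n$, $p$ and $\lambda_K$ fixed. The right side is bounded by Theorem 1, under its conditions on the dimensions and the threshold.

This limit corresponds to the assumption $\lambda_K\ll\lambda_{K-1}$ in the performance analysis of [16].

*Remark:* Suppose $\sigma^2$ is replaced by an estimate with $\Pr\{|\hat\sigma^2/\sigma^2-1|>\eta\}\le\delta$. The miss probability for one signal then lies between $G_{n,p}((1-\eta)x,\lambda)-\delta$ and $G_{n,p}((1+\eta)x,\lambda)+\delta$. The estimate may be computed from the same data.

## IV. Analysis of the Exact and Limiting Distributions

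From now on $t=\log x$, a dot denotes $d/dt$, and $G$ and $w$ are regarded as functions of $(t,q)$.

### A. An Exact Equation

*Lemma 1:* The function $G=G_{n,p}$ satisfies $\mathcal LG=0$, where
$$\mathcal L=\partial_t+\kappa q(1-q)\partial_q^2+\big[p(1-q)+(n-\kappa)q-xq(1-q)\big]\partial_q .$$

For real data with $n\ge p$, this equation is a specialization of Muirhead's system for hypergeometric functions of matrix argument [20]. Related equations for $\beta$-ensembles appear in [23]. We give a direct proof that also covers complex data and $p>n$.

*Lemma 2:* Let $U$ be bounded and $C^1$ on $[t_1,\infty)\times(0,1)$. Suppose $U$ is smooth, except possibly across one smooth curve $q=q(t)$, up to which it is smooth from each side. Suppose that $\mathcal LU\ge0$, and that for each $\delta>0$ the quantity $x(1-q)$ is bounded away from $0$ and $\infty$ on $\{U\ge\delta\}$. Then $U\le0$.

### B. Gradient Bounds for the Transition Law

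*Lemma 3:*

(a) For $w<0$, $\;F(s,w)\le\Phi\big((s-w^2+1/(2|w|))/\sqrt{2\kappa|w|}\big)$.

(b) As $s\to\infty$, $\;F(s,-\sqrt s+\zeta s^{-1/4})\to\Phi(\zeta\sqrt{2/\kappa})$ uniformly in $\zeta\in\mathbb R$.

(c) For $s>0$ and $w\ge\sqrt s$, $\;F_s\ge(w^2-s)F_w$.

(d) For $s>0$ and $w<\sqrt s$, $\;(\sqrt s-w)F_s\le\kappa F_w$.

### C. Convexity of the Cubic Transformation

Fix $N,P>0$ and $x>x_+(N,P)$. Regard $f=P/q$ and $g=N/(1-q)$ as functions of $w$, and put
$$r=\sqrt s,\qquad \Delta f=f[-r,r,w],\qquad\Delta g=g[-r,r,w],\qquad\rho=q(1-q)w_q^2 .$$

*Lemma 4:*

(a) Both $\log q$ and $\log(1-q)$ are concave in $w$. Hence $f$ is convex and increasing, $g$ is convex and decreasing, $\Delta f\ge0$, $\Delta g\ge0$, and
$$qw_{qq}+w_q\le0\le(1-q)w_{qq}-w_q .$$

(b) We have $f[-r,r]=-g[-r,r]=\dot s$, and
$$w_t+(1-q)w_q=-\Delta f,\qquad w_t-qw_q=\Delta g .$$
In particular, $|w_q|=\Delta f+\Delta g$.

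(c) We have $\rho\le\dot s$ for $|w|\le r$, and $\rho\ge\dot s$ for $|w|\ge r$.

(d) For $w<r$, $\;-(r-w)\Delta g\le\dot s-\rho\le(r-w)\Delta f$.

The difference $\dot s-\rho$ measures the mismatch between the diffusion coefficients of $\mathcal L$ and $\mathcal A$. The factor $r-w$ in Lemma 4(d) is exactly the one needed to apply Lemma 3(d). This is why a bounded shift of the dimensions suffices at every threshold above the edge.

## V. Conclusion

For one Gaussian signal in white noise and thresholds above the noise edge, the transition law gives explicit upper and lower bounds on the miss probability of the largest root test. The bounds hold at every signal strength and are uniformly asymptotically exact.

The shifts in (8) have not been optimized, and for very small arrays the two bounds can be far apart. We have not treated thresholds inside the noise bulk, or the miss probability when several weak signals have comparable strength. The latter would call for a multivariate version of Lemma 3.

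## Appendix

*Proof of Lemma 1:* Take $\sigma=1$, place the signal on the first coordinate, and divide the $p\times n$ data matrix by $\sqrt x$. Call the result $\mathbf X$, with first row $\mathbf a$ and remaining rows $\mathbf Y$. Put $A=\|\mathbf a\|^2$, $B=\operatorname{Tr}\mathbf Y\mathbf Y^H$ and $D=\|\mathbf Y\mathbf a^H\|^2$. Then
$$G=C\,x^{np/\kappa}(1-q)^{n/\kappa}\int_{\|\mathbf X\|\le1}e^{-x((1-q)A+B)/\kappa}\,d\mathbf X, \tag{9}$$
where $\|\mathbf X\|$ is the operator norm. Let $\langle\cdot\rangle$ denote the normalized average in this integral. Consider the two vector fields
$$(\delta\mathbf a,\delta\mathbf Y)=\big(\mathbf a(\mathbf I-\mathbf X^H\mathbf X),\,0\big),\qquad(\delta\mathbf a,\delta\mathbf Y)=\big(-\mathbf a\mathbf Y^H\mathbf Y,\ \mathbf Y\mathbf a^H\mathbf a\big).$$
When $\|\mathbf X\|=1$, the first annihilates the top right singular vector. The second has the form $\boldsymbol\Omega\mathbf X$ with $\boldsymbol\Omega$ skew-Hermitian. Both are therefore tangent to the boundary almost everywhere.

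Their real divergences are $\beta(n-(n+\kappa)A-B)$ and $\beta((p-1)A-B)$. They change $(A,B)$ at the rates $(2(A-A^2-D),0)$ and $(-2D,2D)$. The divergence theorem gives
$$\langle n-(n+\kappa)A-B\rangle=x(1-q)\langle A-A^2-D\rangle,\qquad\langle(p-1)A-B\rangle=xq\langle D\rangle .$$
Eliminating $D$,
$$\big\langle nq+[(p-1)(1-q)-(n+\kappa)q]A-B-xq(1-q)(A-A^2)\big\rangle=0. \tag{10}$$
On the other hand, differentiating (9) gives
$$\frac{\kappa G_t}{G}=np-x\langle(1-q)A+B\rangle,\qquad\frac{\kappa G_q}{G}=\Big\langle xA-\frac n{1-q}\Big\rangle,$$
$$\frac{\kappa^2G_{qq}}{G}=\Big\langle\Big(xA-\frac n{1-q}\Big)^2\Big\rangle-\frac{\kappa n}{(1-q)^2}.$$
Substitution shows that $\kappa\mathcal LG/G$ is $x$ times the left side of (10). □

*Proof of Lemma 2:* At a maximum over present and later times, a function has time derivative $\le0$, zero $q$-derivative, and one-sided second $q$-derivatives $\le0$. Its image under $\mathcal L$ is therefore nonpositive there.

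Fix $\delta>0$, and put $S=\{U\ge\delta\}$ and $y=x(1-q)$. On $S$ the coefficient $d$ of $\partial_q$ in $\mathcal L$ is bounded. For $T$ large, $q\ge1/2$ on $S\cap\{t\ge T\}$. On this set $h=t-e^{My}$ satisfies
$$\mathcal Lh=1-e^{My}\big[\kappa qxyM^2+M(y-xd)\big]<0$$
if $M$ is large. For $\varepsilon>0$, the function $U-\varepsilon h$ attains its maximum on this set. Since $\mathcal L(U-\varepsilon h)>0$, it cannot do so where $U>\delta$. Letting $\varepsilon\to0$ gives $U\le\delta$ for $t\ge T$.

On $S\cap\{t\le T\}$, repeat the argument with $h=-\log q+M(T-t)$. Since $p\ge\kappa$, we have $\mathcal L(-\log q)\le x+\kappa$, so $\mathcal Lh<0$ for large $M$. The maximum is attained because $h\to\infty$ as $q\to0$ and $q$ stays away from $1$. Hence $U\le\delta$ everywhere, and $\delta$ was arbitrary. □

*Proof of Lemma 3:* (a) Insert $\psi(y)=\sqrt{2|w|}\,e^{-|w|y}$ in (2). The result is an upper bound for $E_0(w)$. It is Gaussian, with mean $-w^2+1/(2|w|)$ and variance $2\kappa|w|$.

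(b) Put $u=w+\sqrt s$. Under (3), $u$ has drift $u(2\sqrt s-u)+1/(2\sqrt s)$. Fix a $C^2$ function $\chi$ that equals $u^2$ on $[0,\frac12]$, is constant on $[1,\infty)$, and satisfies $0\le\chi'\le2u$. With $\gamma=\sqrt s/(2\kappa)$, for $s\ge1$ and $u\ge0$,
$$\mathcal Ae^{-\gamma\chi(u)}\le-\kappa\gamma\chi''e^{-\gamma\chi}\le C\gamma e^{-\gamma/4}.$$
Let $\eta(s)$ be the integral of the last bound over $[s,\infty)$. Then $e^{-\gamma\chi}+\eta$ is a nonnegative supermartingale until $u$ reaches $0$, which it must do before an explosion. Hence
$$1-F(s,w)\le e^{-\gamma\chi(u)}+\eta(s),\qquad\eta(s)\to0 . \tag{11}$$

As $s\to\infty$, the process $\zeta(\tau)=s^{1/4}u(s+\tau/\sqrt s)$, stopped on leaving $[-M,M]$, converges to the solution of $d\zeta=2\zeta\,d\tau+\sqrt{2\kappa}\,db$. This linear diffusion tends to $+\infty$ with probability $\Phi(\zeta(0)\sqrt{2/\kappa})$. By (a) and (11), $F$ is close to $0$ at $\zeta=-M$ and close to $1$ at $\zeta=M$ when $M$ and $s$ are large. The Markov property gives the limit, and monotonicity in $\zeta$ makes it uniform.

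For (c) and (d) we need crude growth bounds. Let $M=1+s+w^2$. Interior parabolic estimates on $[s,s+M^{-2}]\times[w-M^{-1},w+M^{-1}]$ bound $|F_s|+|F_{ww}|$ by $CM^2$ times the supremum of $F$ on that rectangle. Together with (a), this gives the following for $s>0$:

- $|F_{ww}|\le C(1+w^4)$ for $w\ge\sqrt s$;
- $F_s\le C(1+s)^2$ for $w\le\sqrt s$;
- $F_s\to0$ as $w\to-\infty$, locally uniformly in $s$.

Differentiating (4) gives
$$\mathcal AF_s=-F_w,\qquad\mathcal AF_w=2wF_w,\qquad(\mathcal A-4w)F_{ww}=2F_w .$$
By the strong maximum principle, $F_w>0$.

(c) On the curve $w=\sqrt s$ we have $\kappa F_{ww}=-F_s\le0$. The function $h=w^6+C$ satisfies $(\mathcal A-4w)h\le0$ on $w\ge\sqrt s$ when $C$ is large. Thus $F_{ww}-\varepsilon h$ has no positive maximum on $\{s\ge s_1,\ w\ge\sqrt s\}$, for any $s_1>0$. It tends to $-\infty$ at infinity, so $F_{ww}\le0$ there. By (4), this is (c).

(d) Put $d=\sqrt s-w>0$, $\varphi=\kappa/d$ and $Q=F_s-\varphi F_w$. Using (4) to eliminate $F_{ww}$,
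$$\begin{aligned}(\mathcal A-2\varphi_w)Q&=\big[-1-\varphi_s-\kappa\varphi_{ww}+(s-w^2)\varphi_w-2w\varphi+2\varphi\varphi_w\big]F_w\\&=\Big[\kappa-1+\frac{\kappa}{2\sqrt s\,d^2}\Big]F_w\ge0 .\end{aligned}$$
Also $Q\le F_s$, and $Q\to-\infty$ as $d\to0$.

To control large $s$, let $\psi=(1+u^2)^{-1/2}$ with $u=w+\sqrt s$, and let $h=s^3(1+\psi)$. Then
$$s^{-3}(\mathcal A-2\varphi_w)h=\Big(\frac3s-\frac{2\kappa}{d^2}\Big)(1+\psi)+\psi^3\Big[\kappa(2-3\psi^2)-du^2-\frac u{2\sqrt s}\Big].$$
If $d\le\sqrt s/2$, this is at most $-5/s+2\kappa s^{-3/2}$. If $d\ge\sqrt s/2$ and $s$ is large, the bracket is at most $-(1+du^2)/2$. Since $|u|\le3d$, the whole expression is then at most $6/s-c$ for a constant $c>0$.

The expression is therefore negative for $s\ge s_2$, say. The maximum principle applied to $Q-\varepsilon h$ gives $Q\le0$ for $s\ge s_2$. Applied to $Q$ itself on $[s_1,s_2]$, it gives $Q\le0$ for all $s>0$. □

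*Proof of Lemma 4:* (a) We show that $w$ is concave in $y=\log q\in(-\infty,0)$. Since $w$ is decreasing, this is equivalent to the first assertion.

We have $w=o(|y|)$ as $y\to-\infty$, and $w\to-\infty$ as $y\to0$. So any line of negative slope lies above $w$ near both ends. If $w$ were not concave, lowering a suitable chord slightly would give such a line $l(y)$ that crosses $w$ at least four times. Consider
$$\Theta=\big(sw-\tfrac13w^3\big)-\big(sl-\tfrac13l^3\big)=\tfrac13(l-w)(w^2+wl+l^2-3s).$$
The last factor, and $\Theta$ itself, tend to $+\infty$ at both ends. We claim that $\Theta'$ has at least five zeros, counted with multiplicity.

If the last factor vanishes, it has at least two zeros with multiplicity. Then $\Theta$ has at least six, and the claim follows.

Otherwise the last factor is positive. Let $y_1$ be the zero of $w$ and $y_2$ the zero of $l$. Then $l(y_1)^2>3s$ and $w(y_2)^2>3s$. Since $\Theta'=(s-w^2)w'-(s-l^2)l'$, we get $\Theta'(y_1)<0<\Theta'(y_2)$. Between these points $\Theta$ is positive if $y_1<y_2$ and negative if $y_2<y_1$. In both cases $|\Theta|$ has a nonzero local minimum. This forces two zeros of $\Theta'$ in addition to the three supplied by the four zeros of $\Theta$, and proves the claim.

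By Rolle's theorem, $\Theta''''$ has at least two zeros. But by (7),
$$\Theta''''=\frac{d^4\Psi}{dy^4}=q\Big[\frac{N(1+4q+q^2)}{(1-q)^4}-x\Big],$$
which has at most one zero, and that zero is simple. This contradiction proves the concavity of $\log q$. The symmetry $(q,N,P,w)\mapsto(1-q,P,N,-w)$ gives that of $\log(1-q)$. The remaining assertions follow directly.

(b) We have
$$\Psi_t+(1-q)\Psi_q=f+N-P-x,\qquad\Psi_t-q\Psi_q=-g+N-P .$$
Applying the same two derivatives to (7) gives
$$f=\dot sw+c_1(t)+(s-w^2)\big(w_t+(1-q)w_q\big),\qquad -g=\dot sw+c_2(t)+(s-w^2)(w_t-qw_q).$$
Now compare with Newton's interpolation formula at the nodes $\pm r$.

(c) By the definitions of $q_\pm$ and $s$,
$$q(1-q)\Psi_q=x(q-q_-)(q-q_+),\qquad2r\dot s=x(q_+-q_-). \tag{12}$$
Fix $q_0\ne q_\pm$. Let $\mu(q)$ be the Möbius map that agrees with $w$ at $q_-$, $q_+$ and $q_0$. It is decreasing and has no pole on the interval spanned by these three points.

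The ratio $(\mu-r)/(\mu+r)$ is a constant multiple of $(q-q_-)/(q-q_+)$. Logarithmic differentiation and (12) give $q(1-q)\Psi_q\mu_q=\dot s(s-\mu^2)$. With $\tilde\rho=q(1-q)\mu_q^2$, this reads
$$\Psi_q=(s-\mu^2)\,\mu_q\,\dot s/\tilde\rho . \tag{13}$$
The function $\Psi-(s\mu-\mu^3/3)$ takes the same value at the three points. By Rolle's theorem and (13), $\tilde\rho=\dot s$ somewhere in each of the two open gaps between them.

Now $\tilde\rho^{1/4}$ is a strictly concave function divided by a positive affine one. Hence $\tilde\rho>\dot s$ at the middle point and $\tilde\rho<\dot s$ at the two outer points. Comparing (13) with $\Psi_q=(s-w^2)w_q$ gives $\rho(q_0)=\dot s^2/\tilde\rho(q_0)$. This proves (c), with $w=\pm r$ following by continuity.

(d) Use (12), the identity $\Psi_q=(s-w^2)w_q$, and the relations $xq_-q_+=P$ and $x(1-q_-)(1-q_+)=N$. They give
$$\rho=\frac{f[r,w]\,f[-r,w]}{f'(w)}=\frac{|g[r,w]|\,|g[-r,w]|}{|g'(w)|}.$$
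For $w<r$, convexity gives $f[r,w]\ge f'(w)$ and $|g[r,w]|\le|g'(w)|$. Thus $f[-r,w]\le\rho\le|g[-r,w]|$. By (b),
$$\dot s-f[-r,w]=(r-w)\Delta f,\qquad|g[-r,w]|-\dot s=(r-w)\Delta g .$$
This proves (d). □

*Proof of Theorem 1:* The coefficient of $\partial_q$ in $\mathcal L$ equals $q(1-q)\Psi_q+e$, where
$$e=(p-P)(1-q)+(n-\kappa-N)q .$$
For a smooth function $W(t,q)$, put
$$\rho_W=q(1-q)W_q^2,\qquad E=W_t+\kappa q(1-q)W_{qq}+eW_q .$$
By (4),
$$\mathcal L\,F(s,W)=(\dot s-\rho_W)F_s+\big[E+q(1-q)\Psi_qW_q+\rho_W(W^2-s)\big]F_w . \tag{14}$$
For $W=w$, the last two terms in the bracket cancel by (7).

*Step 1: the differential inequality for (a).* Here $e=(\kappa+1)(1-q)+\kappa-1$. By Lemma 4(a) and (b),
$$E=\big[w_t+(1-q)w_q\big]+\kappa(1-q)\big[qw_{qq}+w_q\big]+(\kappa-1)w_q\le-\kappa\,\Delta f .$$
For $w\ge r$ we have $\dot s-\rho\le0$. For $w<r$, Lemmas 4(d) and 3(d) give
$$(\dot s-\rho)F_s\le(r-w)\Delta f\,F_s\le\kappa\,\Delta f\,F_w .$$
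In both cases $\mathcal LH\le0$.

*Step 2: the differential inequality for (b), when $\lambda\ge\lambda_-$.* Here $e=-1-(2\kappa+1)q$, so
$$E=\big[w_t-qw_q\big]+\kappa q\big[(1-q)w_{qq}-w_q\big]-(1+\kappa q)w_q\ge2\Delta g\ge\kappa\,\Delta g .$$
Lemmas 4(d) and 3(d) give $(\dot s-\rho)F_s\ge-\kappa\,\Delta g\,F_w$. Hence $\mathcal L\bar H\ge0$.

*Step 3: the differential inequality for (b), when $\lambda<\lambda_-$.* Write $\bar w=r+ad$ with $d=\lambda_--\lambda$. Then $\rho_{\bar w}=a^2\lambda(1+\lambda)^2$. At $\lambda_-$ this equals $\dot s$, by Lemma 4(c). Therefore
$$a=\frac{\sqrt{\dot s/\lambda_-}}{1+\lambda_-},\qquad\rho_{\bar w}\le\dot s .$$
By (14) and Lemma 3(c),
$$\mathcal L\bar H\ge\big[E+\dot s(\bar w^2-s)+q(1-q)\Psi_q\bar w_q\big]F_w . \tag{15}$$

Since $g=N(1+\lambda)$, Lemma 4(b) gives $N(\lambda_+-\lambda_-)=2r\dot s$. Convexity of $g$ gives $N/a=|g'(r)|\le\dot s$. Thus
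$$q(1-q)\Psi_q\bar w_q=-aN(\lambda-\lambda_-)(\lambda-\lambda_+)=-ad(Nd+2r\dot s)\ge-\dot s(\bar w^2-s).$$
It remains to show that $E\ge0$.

By (12), $V:=s\dot s^2=\frac14(x-N-P)^2-NP$. Hence
$$\dot s^3=\frac{\int\dot V\sqrt V\,dt}{\int\sqrt V\,dt},$$
with both integrals taken from the edge. Since $\dot V$ increases, so does $\dot s$. From (6),
$$-\dot\lambda_-=\frac{x}{P/\lambda_-^2-N}\ge\lambda_-(1+\lambda_-).$$
It follows that $\dot a/a\ge(1+3\lambda_-)/2$.

At $\lambda_-$, Lemma 4(b) gives $w_t\ge qw_q=-a\lambda_-(1+\lambda_-)$. Also $\bar w_t=w_t|_{\lambda_-}+\dot ad$. Using $\bar w_q=-a(1+\lambda)^2$ and $(1-q)\bar w_{qq}=2\bar w_q$, we obtain
$$\begin{aligned}\frac Ea&=\frac{\bar w_t}a+(1+\lambda)(1+2\lambda)\\&\ge-\lambda_-(1+\lambda_-)+\tfrac12(1+3\lambda_-)d+(1+\lambda)(1+2\lambda)\\&=(1+\lambda)^2-\tfrac12d(1+\lambda-d)>0 .\end{aligned}$$
So the right side of (15) is nonnegative.

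*Step 4: comparison.* Fix $t_1>\log x_+(N,P)$. We apply Lemma 2 to $U=G-H$ in case (a) and to $U=\bar H-G$ in case (b). Lemma 1 and Steps 1–3 give $\mathcal LU\ge0$. It suffices to show that, on $t\ge t_1$, each of $G$, $H$ and $\bar H$ tends to $0$ as $y=x(1-q)\to0$ and to $1$ as $y\to\infty$.

For $G$ this follows from
$$\Pr\{\|\mathbf Z\|^2\le y\}\le G\le\Pr\{\|\mathbf z\|^2\le y\},$$
where $\mathbf Z$ is a standard $p\times n$ Gaussian matrix and $\mathbf z$ is its first row.

For $H$ and $\bar H$, put $u=w+\sqrt s$. By (7),
$$\Psi(q)-\Psi(q_+)=u^2(\sqrt s-u/3). \tag{16}$$
The quantity $x(1-q_+)=N/(1-q_-)$ is bounded away from $0$ and $\infty$, and $q_+$ is bounded away from $0$. Hence, for $q\ge1/2$, the left side of (16) equals $y-N\log y+O(1)$.

If $y\to0$, then eventually $u<0$, and $u^2|w|\to\infty$. Lemma 3(a) gives the limit $0$. If $y\to\infty$ with $q\ge1/2$, then $s\to\infty$ and $us^{1/4}\to+\infty$. Lemma 3(b) gives the limit $1$. The case $q<1/2$ follows by monotonicity in $q$.

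Lemma 2 now proves both bounds for $\lambda>0$. They extend to $\lambda=0$ by continuity. □

*Proof of Theorem 2:* Take any sequence of admissible $(n,p,x,\lambda)$ with $\min(n,p)\to\infty$. Pass to a subsequence along which the limits $s_0\in[0,\infty]$ and $w_0\in[-\infty,\infty]$ in (5) exist. We show that, along a further subsequence, $H_{N,P}$ and $\bar H_{N,P}$ have one common limit for all bounded shifts $N-n$ and $P-p$. By Theorem 1, this is enough. We use
$$\frac{d\Psi}{d\lambda}=\frac{N(\lambda-\lambda_-)(\lambda-\lambda_+)}{\lambda(1+\lambda)^2}=\frac{N(\lambda-\sqrt{P/N})^2-(x-x_+)\lambda}{\lambda(1+\lambda)^2}. \tag{17}$$

Suppose first that $s_0<\infty$. Bounded shifts do not change the limits in (5). In the variable $z=m(1-\lambda\sqrt{N/P})$, (17) gives $d\Psi/dz\to s_0-z^2$ locally uniformly. By (7), $s\to s_0$ and $w\to z$ locally uniformly. By Lemma 4(a), $w$ is convex in $z$, so its tangent lines converge as well and $\bar w\to z$. Both functions tend to $F(s_0,w_0)$. Monotonicity covers $w_0=\pm\infty$.

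Now suppose that $s_0=\infty$. By the first case and monotonicity in $x$, we have $s\to\infty$ and $m(1-\lambda_-/\lambda_+)\to\infty$. Using the unshifted dimensions, define
$$\delta^2=\frac{\lambda_+(1+\lambda_+)^2}{n(\lambda_+-\lambda_-)},\qquad v=\frac{\lambda_+-\lambda}{\delta}.$$
Since $\lambda_+>\sqrt{p/n}$, we have $(1+\lambda_+)^2/(n\lambda_+^2)\le m^{-3}$. Hence
$$\frac{\delta^2}{(\lambda_+-\lambda_-)^2}\le\big[m(1-\lambda_-/\lambda_+)\big]^{-3}\to0 .$$
By (17), $d\Psi/dv\to v$ locally uniformly, together with its derivative. A bounded shift changes $d\Psi/dv$ by $O(\delta/\lambda_+)=o(1)$, so the same holds after the shift.

By (16), $(w+\sqrt s)s^{1/4}\to v/\sqrt2$ locally uniformly in $v$. Lemma 3(b) and monotonicity show that $H_{N,P}-\Phi(v/\sqrt\kappa)\to0$. The same holds for $\bar H_{N,P}$. Indeed, $\bar w$ differs from $w$ only where both exceed $\sqrt s$, and there both functions tend to $1$. □

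*Proof of Corollary 1:* Combine Theorem 1(a) with Lemma 3(a). □

*Proof of Corollary 2:* As in [16], Cauchy interlacing bounds $\ell_{K+1}$ by the largest sample eigenvalue in the $(p-K)$-dimensional noise subspace. By Theorem 1(b),
$$\Pr\{\hat K>K\}\le1-G_{n,p-K}(x_K,0)\le\alpha .$$

For $K=1$, the formula for the miss probability is the definition (1). For $K>1$, work in the population eigenbasis and rotate the columns of the data matrix so that it becomes
$$\begin{pmatrix}\mathbf T&0\\\mathbf B&\mathbf C\end{pmatrix}=\begin{pmatrix}\mathbf I&0\\\mathbf B\mathbf T^{-1}&\mathbf I\end{pmatrix}\begin{pmatrix}\mathbf T&0\\0&\mathbf C\end{pmatrix},$$
where $\mathbf T$ is square of order $K-1$. The rotation depends only on the first $K-1$ rows. Hence $\mathbf C$ is a data matrix with $p-K+1$ sensors, $n-K+1$ samples and one signal of strength $\lambda_K$.

As $\lambda_{K-1}\to\infty$ we have $\mathbf T^{-1}\to0$. The first $K-1$ singular values then diverge, and the $K$th converges to $\|\mathbf C\|$. □

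## References

[1] D. Alfers and H. Dinges, "A normal approximation for beta and gamma tail probabilities," *Z. Wahrsch. Verw. Gebiete*, vol. 65, 1984.

[2] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, vol. 33, 2005.

[3] J. Baik and J. W. Silverstein, "Eigenvalues of large sample covariance matrices of spiked population models," *J. Multivariate Anal.*, vol. 97, 2006.

[4] J. Baslingker, "Optimal upper tail estimates for the edge eigenvalues of β-ensembles," arXiv:2610.11239.

[5] J. Baslingker, R. Basu, S. Bhattacharjee, and M. Krishnapur, "Optimal tail estimates in β-ensembles and applications to last passage percolation," arXiv:2405.12215.

[6] P. Bianchi, M. Debbah, M. Maïda, and J. Najim, "Performance of statistical tests for single-source detection using random matrix theory," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

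[7] A. Bloemendal and B. Virág, "Limits of spiked random matrices I," *Probab. Theory Related Fields*, vol. 156, 2013.

[8] F. Bornemann, "Asymptotic expansions of the limit laws of Gaussian and Laguerre (Wishart) ensembles at the soft edge," arXiv:2403.07628.

[9] A. Bykhovskaya, V. Gorin, and S. Sodin, "How weak are weak factors? Uniform inference for signal strength in signal plus noise models," preprint, 2025.

[10] C. Chester, B. Friedman, and F. Ursell, "An extension of the method of steepest descents," *Proc. Cambridge Philos. Soc.*, vol. 53, 1957.

[11] P. Dharmawansa, B. Nadler, and O. Shwartz, "Roy's largest root under rank-one alternatives: The complex valued case and applications," arXiv:1411.4226.

[12] N. El Karoui, "A rate of convergence result for the largest eigenvalue of complex white Wishart matrices," *Ann. Probab.*, vol. 34, 2006.

[13] K. Johansson, "Shape fluctuations and random matrices," *Comm. Math. Phys.*, vol. 209, 2000.

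[14] I. M. Johnstone, "On the distribution of the largest eigenvalue in principal components analysis," *Ann. Statist.*, vol. 29, 2001.

[15] I. M. Johnstone and B. Nadler, "Roy's largest root test under rank-one alternatives," *Biometrika*, vol. 104, 2017.

[16] S. Kritchman and B. Nadler, "Non-parametric detection of the number of signals: Hypothesis testing and random matrix theory," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[17] M. Ledoux and B. Rider, "Small deviations for beta ensembles," *Electron. J. Probab.*, vol. 15, 2010.

[18] Z. Ma, "Accuracy of the Tracy–Widom limits for the extreme eigenvalues in white Wishart matrices," *Bernoulli*, vol. 18, 2012.

[19] M. Y. Mo, "The rank 1 real Wishart spiked model," arXiv:1101.5144.

[20] R. J. Muirhead, "Systems of partial differential equations for hypergeometric functions of matrix argument," *Ann. Math. Statist.*, vol. 41, 1970.

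[21] B. Nadler, "Finite sample approximation results for principal component analysis: A matrix perturbation approach," *Ann. Statist.*, vol. 36, 2008.

[22] D. Paul, "Asymptotics of sample eigenstructure for a large dimensional spiked covariance model," *Statist. Sinica*, vol. 17, 2007.

[23] I. Rumanov, "Classical integrability for beta-ensembles and general Fokker–Planck equations," *J. Math. Phys.*, vol. 56, 2015.

[24] A. M. Zubkov and A. A. Serov, "A complete proof of universal inequalities for the distribution function of the binomial law," *Theory Probab. Appl.*, vol. 57, 2013.
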